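# The Price of Unit Propagation in Structure-Aware Encodings of Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAT encodings are commonly judged by how well they preserve the structure of the input and by how much a solver can infer from them through unit propagation. Mahmood, Hecher, Groven, and Fichte recently gave encodings of abstract argumentation that preserve clique-width linearly. We show that such encodings cannot be improved to meet the second criterion as well.

For frameworks of directed clique-width $k$, we determine the optimal worst-case directed incidence clique-width of a domain-consistent CNF encoding. It is $\Theta(q^k)$ with $q=3,4,5$ for stable, admissible, and complete semantics, and $2^{2^{\Theta(k)}}$ for preferred, semi-stable, and stage semantics. The lower bounds are unconditional, allow encodings of any size, and hold even for incidence rank-width. A bounded amount of search does not help. For every fixed large $k$, there are frameworks with $n$ arguments on which every encoding of width below $\Omega(q^k/\sqrt k)$, respectively $2^{2^{\Omega(k)}}$, forces a clause-learning solver that adds no variables to learn $\Omega(n)$ literals under some set of assumptions. The linear bound is tight.

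## 1 Introduction

Reasoners for abstract argumentation [8] often encode a framework once and then call a SAT solver repeatedly, assuming that some arguments are accepted and others are not [20]. The encoding should have small width, since this yields parameterized algorithms [12]. It should also be *domain consistent*: unit propagation alone should find all consequences of the assumptions for the arguments [3, 4]. The first goal can be met even for dense frameworks.

**Proposition 1** ([17]). *Given a framework with a $k$-expression, its stable, admissible, and complete extensions have CNF encodings of directed incidence clique-width $O(k)$.*

This leaves the following question: *Can the encodings be improved so that they also propagate, and if not, how much width does propagation cost?*

*Our main contributions* are the following.

1. We determine the optimal width of domain-consistent encodings for all six semantics of [17]. It is exponentially larger than the width that suffices without this requirement. The lower bound holds for rank-width. Hence it covers undirected incidence clique-width and modular incidence treewidth, which [17] proposes for further study.
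2. For directed incidence clique-width and treewidth, an exponential lower bound persists if propagation only has to handle a single assumption, as in credulous reasoning.
3. For the same two measures, we prove a threshold for clause learning. Above it, no clause needs to be learned. Below it, some set of assumptions requires linearly many learned literals, however the encoding is designed.

| | stab, adm, comp ($q=3,4,5$) | pref, semiSt, stag | Ref. |
|---|---|---|---|
| Width without propagation guarantee | $O(k)$ | $2^{O(k)}$ | Thm. 5 |
| Optimal domain-consistent width | $\Theta(q^k)$ | $2^{2^{\Theta(k)}}$ | Thms. 5, 9 |
| Width needed for one assumption | $\Omega(3^k/\sqrt k)$ | $\Omega(3^k/\sqrt k)$ | Thm. 10 |
| Width needed to learn $o(n)$ literals | $\Omega(q^k/\sqrt k)$ | $2^{2^{\Omega(k)}}$ | Thm. 13 |

*Table 1: Worst-case bounds for CNF encodings of frameworks with $n$ arguments and directed clique-width $k$. In the last row, $k$ is large and fixed while $n$ grows.*

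Our lower bounds concern CNF encodings that are fixed before the assumptions are known. They place no limit on size, auxiliary variables, or construction time.

**Related Works.** The lower bounds of [17], like those for treewidth in [16], concern running time and assume ETH. Mengel and Wallon [19] bound the width of encodings unconditionally through communication complexity. Their bounds apply to all encodings, so for the semantics of Proposition 1 they cannot exceed $O(k)$. Bessiere et al. [4] bound the *size* of domain-consistent encodings through monotone circuits; see [14] for recent work on encoding size. Walsh [23] showed that the logarithmic encoding of finite domains propagates less than the direct one, which is a comparison of two specific encodings. We know of no earlier lower bound that separates the width of encodings that propagate from the width of arbitrary encodings.

Several of our tools are known. The upper bounds combine dynamic programming in the style of [10] with the standard encodings of tables and DNNFs [1, 3, 15]. Expanders are the usual way to defeat all decompositions at once [2, 6]. The link between unit propagation and linear programming goes back to [5]. Section 4.2 adapts gadgets from [9, 11]. Our proofs do not use the theorems of [17].

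## 2 Preliminaries

Proofs of statements marked $\star$ are given after the references.

**Abstract Argumentation.** A framework (AF) is a directed graph $F=(A,R)$ of arguments and attacks, with $n=|A|$. A set $S\subseteq A$ *defends* $a$ if it attacks every attacker of $a$. Its *range* $S^+$ consists of $S$ and all arguments that $S$ attacks. A conflict-free set $S$ is *stable* if $S^+=A$, *admissible* if it defends its members, and *complete* if it defends exactly its members. *Preferred* extensions are the maximal admissible sets. *Semi-stable* and *stage* extensions have maximal range among the admissible and the conflict-free sets, respectively. We call stab, adm, and comp *basic*, and set $q_{\rm stab}=3$, $q_{\rm adm}=4$, $q_{\rm comp}=5$.

**Clique-width.** We use directed $k$-expressions as in [17]; in particular, $\eta_{c,c}$ creates self-attacks. The *twin classes* of a vertex set $V$ group its vertices by their in- and out-neighbors outside $V$. We need two standard facts.

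- A $k$-expression yields a rooted binary tree whose leaves are the vertices, such that the set $V_b$ of leaves below any node $b$ has at most $k$ twin classes.
- If every prefix of some vertex order has at most $k$ twin classes, then the directed clique-width is at most $k+1$.

The incidence graph of a CNF $\varphi$ joins clauses to their variables, and edge directions record the signs. The *width* of $\varphi$ is the minimum of its directed incidence clique-width and its incidence treewidth plus one. Our upper bounds hold for both measures.

A *layout* of $\varphi$ is a tree of maximum degree three whose leaves are the variables and clauses. Each tree edge defines a *cut* $(P,Q)$ of the leaves. For any set of at least two leaves, some such cut is *balanced*: each side contains at least a third of the set. The *incidence rank-width* is the least $r$ such that, in some layout, the undirected adjacency matrix across every cut has $\mathrm{GF}(2)$-rank at most $r$. It is at most the directed or undirected incidence clique-width, and at most the (modular) incidence treewidth plus one [21, 22].

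**Encodings and Propagation.** A CNF $\varphi$ *encodes* $\sigma(F)$ if its models, restricted to the variables $e_a$ for $a\in A$, are exactly the $\sigma$-extensions. We often identify $a$ with $e_a$. A *query* $\rho$ is a set of literals over the $e_a$. It is *consistent* if some extension satisfies it.

The encoding is *domain consistent* if, for every query $\rho$, unit propagation on $\varphi\wedge\rho$ behaves as follows. If $\rho$ is inconsistent, it finds a conflict. Otherwise it derives every literal over the $e_a$ that $\varphi\wedge\rho$ implies. The clause that forces a literal is its *reason*.

A *refutation* of $\rho$ with $c$ *steps* is a sequence of *learned* clauses $C_1,\dots,C_c=\emptyset$ over the variables of $\varphi$ such that unit propagation finds a conflict on each formula
$$\varphi\wedge\rho\wedge C_1\wedge\dots\wedge C_{j-1}\wedge\neg C_j .$$
Clause learning produces such a sequence, with one step per conflict, whatever its branching and restart policy [13].

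**Interfaces.** Let $(P,Q)$ be any bipartition of the variables and clauses. The *foreign part* of a clause $C$ consists of its literals on the side opposite to $C$. An *interface* is a set of clauses, called *signals*, each over the variables of one side, such that every foreign part is a disjoint union of signals.

If two models agree on the truth values of all signals, then taking $P$ from one and $Q$ from the other gives a model, because no foreign part changes its value. We call this *pasting*.

**Lemma 2** ($\star$, Interfaces). *A CNF of width $t$ has a layout in which every cut has an interface of at most $3t$ signals. The leaves of a connected piece of this layout with $r$ boundary edges have an interface of at most $3tr$ signals to the remaining leaves.*

**Proposition 3** (Expanders). *There is $\gamma>0$ such that for each $N\ge9$ some simple bipartite graph $H(N)$ has at most $N$ edges, no isolated vertices, and a matching of at least $\gamma N$ edges across every balanced vertex partition.*

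Indeed, there are simple cubic bipartite graphs on $6\cdot2^j$ vertices with second eigenvalue at most $2\sqrt2$, for all $j\geq 0$ [18]. In these graphs a constant fraction of the edges crosses every balanced partition, and a fifth of the crossing edges form a matching.

## 3 Propagation-Aware Encodings

We work on the binary tree of a $k$-expression. An *automaton* has a set of *states* for each node. A *transition* at an inner node consists of a state of the node and a state of each child. A transition at a leaf $a$ consists of a state and a literal of $e_a$. A *run* picks one transition per node, agreeing on the states, and *accepts* the assignment formed by its literals. Thus all states at the root are accepting.

**Lemma 4** ($\star$, Automata). *For an AF with a $k$-expression, some automaton with at most $D$ states per node accepts exactly the $\sigma$-extensions. Here $D=q_\sigma^k$ for basic $\sigma$, and $D=2^{2^{O(k)}}$ otherwise.*

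**Theorem 5** (Width-UBs). *With $D$ as in Lemma 4, $\sigma(F)$ has*

*(a) a domain-consistent encoding of width $O(D)$, and*

*(b) an encoding of width $O(\log D)$ on which every inconsistent query has a refutation with $D^{O(1)}n$ literals in total.*

*Proof.* (a) Take a variable for each state of each node and a variable $y_\tau$ for each transition $\tau$. The *entries* of a node are the variables of its states, together with those of its children's states or, at a leaf $a$, the two literals of $e_a$. For each node, add
$$y_\tau\to\kappa\quad(\kappa\in\tau),\qquad\qquad \kappa\to\bigvee_{\tau\ni\kappa}y_\tau\quad(\kappa\text{ an entry}),$$
where $\tau$ ranges over the transitions of that node. Every run gives a model.

Consider a conflict-free partial assignment that is closed under propagation, and call a literal *live* if it is not false. A live entry of a node lies in a live transition of that node, and a live transition has only live entries. So every live literal of some $e_a$ extends, node by node, to a run with only live literals. Applied to total models, this proves that the formula is an encoding. Applied to the closure of a query, it proves domain consistency.

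Build the incidence graph bottom-up. At each node, add its entries and the clauses of the second kind. Then add each $y_\tau$ followed by its binary clauses. At any time only $O(D)$ vertices of the current subgraph have neighbors still to come. Giving these private colors, or putting them in a bag, proves both width bounds.

(b) Write the state of each node with $\lceil\log D\rceil$ bits. For each node, add one clause for every assignment to its bits and its children's bits (or $e_a$) that is not a transition. The same construction gives width $O(\log D)$.

Given $\rho$, call a bit string *dead* at $b$ if no run on the subtree of $b$ that respects $\rho$ ends in it. Working bottom-up, learn a clause that excludes each dead string. A complete case split on the children's bits (or $e_a$) does this in $O(D^2)$ steps, since every case falsifies a clause of $\varphi\wedge\rho$ or an earlier learned clause. If $\rho$ is inconsistent, all strings at the root are dead, and one more split yields the empty clause. ∎

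## 4 Hard Frameworks

All our lower bounds use one construction. A *scheme* consists of a partially ordered set $U$ of *addresses*, each with a *parity* in $\{0,1\}$, and of *left* and *right keys* $z$, each with a set $U(z)\subseteq U$. A bipartite graph whose edges are distinct addresses is a scheme: the keys are the vertices, and $U(z)$ is the set of edges at $z$.

The framework has $m$ *layers*. Each layer has five *groups* of *selectors*:

- the arguments $a_z$, in one group for the left keys and one for the right keys;
- the arguments $x_{z,u}$ with $u\in U(z)$, again in a left and a right group;
- the arguments $p_{\alpha\alpha'}$ with $\alpha,\alpha'\in\{0,1\}$, where $\alpha=0$ in the first layer and $\alpha'=0$ in the last.

The following pairs attack each other:

- any two selectors of one group;
- $a_z$ and $x_{z',u}$ in one layer, if $z\ne z'$ are keys of the same side;
- a left $x_{z,u}$ and $p_{\alpha\alpha'}$ in one layer, if $u$ does not have parity $\alpha\oplus\alpha'$;
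- $p_{\alpha\alpha'}$ and the selector $p_{\delta\delta'}$ of the next layer, if $\alpha'\ne\delta$.

A *plan* is a conflict-free set with one selector from every group. It amounts to choosing, in each layer, a left key with one of its addresses $u$ and a right key with one of its addresses $v$, such that the parities of all left addresses have even sum. A plan is *diagonal* if $u=v$ in all layers, and *descending* if $u\ge v$ in all layers.

Each group has a *guard*, which is attacked by exactly the members of the group. We also build a query $\rho^*$.

- For $\sigma\ne\mathrm{stag}$, all guards attack one further argument $g$, and $\rho^*$ contains $e_g$.
- For $\sigma=\mathrm{stag}$, there is no $g$, and $\rho^*$ contains $\neg e_h$ for each guard $h$.

Every extension satisfying $\rho^*$ contains a plan. In the first case it must attack all guards. In the second, an unattacked guard could be added to enlarge the range.

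Below, selectors $x_{z,u}$ *own* further arguments. An owned argument is attacked by all *other* selectors of its owner's group. A plan therefore attacks everything owned by selectors that it does not choose.

### 4.1 Basic Semantics

Let $\Sigma_{\rm stab}=\{0,3,4\}$, $\Sigma_{\rm adm}=\{0,2,3,4\}$, and $\Sigma_{\rm comp}=\{0,1,2,3,4\}$. Addresses are words in $\Sigma_\sigma^\ell$, ordered coordinatewise. For each selector $x_{z,u}$ and each position $j\le\ell$, we add the following within its layer, according to the digit $u_j$.

| Digit | Left selector $x$ | Right selector $y$ |
|---|---|---|
| 0 | owns a $j$-port that attacks $x$ | attacks all $j$-ports |
| 1 | owns a $j$-port $p$, and $\neg e_p$ joins $\rho^*$ | owns a self-attacking argument that attacks all $j$-ports |
| 2 | owns a self-attacking $j$-port | nothing |
| 3 | nothing | is attacked by all $j$-ports |
| 4 | owns a $j$-port | owns an argument that attacks $y$ and is attacked by all $j$-ports |

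**Intuition.** The right side treats all $j$-ports alike, so they need only one color. Still, this color lets the two sides compare one of $q_\sigma$ digits.

**Lemma 6** (Correctness). *Let $\sigma$ be basic. Every diagonal plan lies in a $\sigma$-extension satisfying $\rho^*$. The plan of every $\sigma$-extension satisfying $\rho^*$ is descending.*

*Proof.* Given a diagonal plan, let $S$ consist of the plan, $g$, and the digit-4 ports of the chosen left selectors. By the table, $S$ is conflict-free and satisfies $\rho^*$. It attacks all other arguments, except those that chosen selectors own for the digits 1 and 2. Call these *undecided*.

No undecided argument attacks $S$, so $S$ is admissible. If the digits 1 and 2 do not occur, $S$ is stable. Every undecided argument has an undecided attacker, so $S$ is complete.

Conversely, let $S$ be an extension satisfying $\rho^*$. Let it choose $x$ and $y$ with addresses $u$ and $v$ in some layer, and let $p$ be the $j$-port of $x$, if there is one. No other $j$-port of the layer lies in $S$, and $S$ attacks $p$ only if $v_j=0$.

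- If $u_j=0$, then $p$ attacks $x$. So $S$ attacks $p$, and $v_j=0$.
- If $u_j=1$, then $\sigma=\mathrm{comp}$. For $v_j\ge2$, the set $S$ would defend $p$ and hence contain it, contrary to $\rho^*$. So $v_j\le1$.
- If $v_j=3$, then $p$ would be an attacker of $y$ that $S$ does not attack. So $p$ does not exist, and $u_j=3$.
- If $v_j=4$, then defending $y$ requires $p\in S$. This forces $u_j=4$.

These cases exclude $u_j<v_j$. ∎

### 4.2 Semantics Using Subset-Maximization

Now addresses are subsets of $\{0,1\}^\ell$, ordered by inclusion. Each layer receives the following.

- For each $j\le\ell$, two mutually attacking *literal arguments* $l_{j,0}$ and $l_{j,1}$.
- Arguments $\mathit{sat}$ and $\mathit{bad}$. Here $\mathit{sat}$ attacks $\mathit{bad}$, and $\mathit{bad}$ attacks itself and all literal arguments. We add $\neg e_{\mathit{sat}}$ to $\rho^*$.
- *Clause arguments*. A left selector with address $u$ owns one for each $\omega\in u$. A right selector with address $v$ owns one for each $\omega\in\{0,1\}^\ell\setminus v$. The clause argument for $\omega$ attacks itself and $\mathit{sat}$, and it is attacked by $l_{j,1-\omega_j}$ for all $j$.
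- For each $x_{z,u}$, a *marker*, attacked only by itself and $x_{z,u}$.
- For semi-stable and stage semantics, an argument $\mathit{alt}$. It attacks $\mathit{sat}$ and all literal and clause arguments, and it is attacked by $\mathit{sat}$.

The set $\{l_{j,\omega_j}:j\le\ell\}$ attacks the clause argument for $\omega'$ exactly if $\omega'\neq\omega$. Hence, for a left selector with address $u$ and a right selector with address $v$:

$(*)$ Some conflict-free set of literal arguments attacks all their clause arguments if and only if $v\not\subseteq u$.

**Lemma 7** (Correctness). *Both claims of Lemma 6 hold for $\sigma\in\{\mathrm{pref},\mathrm{semiSt},\mathrm{stag}\}$.*

*Proof.* Given a diagonal plan, let $S$ consist of the plan and, where present, $g$ and all arguments $\mathit{alt}$. This set is admissible and satisfies $\rho^*$.

For pref, a larger admissible set would contain a literal argument or some $\mathit{sat}$. Since only $\mathit{sat}$ defends the literal arguments against $\mathit{bad}$, it would contain some $\mathit{sat}$. Defending $\mathit{sat}$ contradicts $(*)$.

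For the other two semantics, $S^+$ misses only the arguments $\mathit{bad}$ and the markers of unchosen selectors. Suppose that $T$ is conflict-free with $T^+\supsetneq S^+$. The markers force $T$ to contain the same selectors $x_{z,u}$ as $S$. So $T^+$ contains $\mathit{bad}$ in some layer, and there $\mathit{sat}\in T$ and $\mathit{alt}\notin T$. The clause arguments of the chosen selectors must then be attacked by literal arguments in $T$, contradicting $(*)$.

Conversely, let an extension $S$ satisfy $\rho^*$, and suppose that some layer has $\omega\in v\setminus u$. Obtain $T$ from $S$ by removing $\mathit{alt}$ and the literal arguments of this layer, and adding $\mathit{sat}$ and all $l_{j,\omega_j}$. Then $T$ is conflict-free, and it is admissible if $S$ is. Its range contains $\mathit{bad}$ as well as the removed arguments and their targets. As $\mathit{bad}\notin S^+$, we get $T^+\supsetneq S^+$. For pref, nothing was removed, so $T\supsetneq S$. In each case this contradicts the maximality of $S$. ∎

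**Lemma 8** ($\star$, CW-Awareness). *For every scheme and every $m$, the directed clique-width of the framework is at most $\ell+O(1)$ in Section 4.1 and at most $2\ell+O(1)$ in Section 4.2.*

From now on, $k$ is large and $\ell$ is the largest value for which Lemma 8 guarantees directed clique-width at most $k$.

For basic $\sigma$, there are $\Omega(q_\sigma^k)$ addresses. Words with equal digit sum form an antichain, and by Chebyshev's inequality some sum is shared by $\Omega(q_\sigma^k/\sqrt k)$ words. For the other semantics, the sets of size $2^{\ell-1}$ form an antichain of size $2^{2^{\Omega(k)}}$.

A query *blocks* an address $u$ in a layer if it negates all selectors $x_{z,u}$ of that layer.

## 5 Lower Bounds: Can Propagation Be Cheaper?

### 5.1 Domain Consistency

**Theorem 9** (Domain Consistency LB). *For each of the six semantics and every large $k$, there is an AF of directed clique-width at most $k$ all of whose domain-consistent encodings have incidence rank-width $\Omega(q_\sigma^k)$ if $\sigma$ is basic, and $2^{2^{\Omega(k)}}$ otherwise.*

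*Proof.* Let $N$ be the number of available addresses. Use one layer and the graph $H(N)$, with distinct addresses of parity 0 as its edges.

Take a domain-consistent encoding, any layout of it, and a cut $(P,Q)$ that is balanced for the arguments $a_z$. By Proposition 3, after possibly swapping $P$ and $Q$, there is a matching $u_1,\dots,u_K$ with $K\ge\gamma N/2$ such that each $u_j$ has its left end $z_j$ in $P$ and its right end $z_j'$ in $Q$. Number the edges so that $u_i\le u_j$ implies $i\le j$.

For $0\le j<K$, let $\rho_j$ extend $\rho^*$ by blocking all other addresses and negating $a_{z_1'},\dots,a_{z_j'}$. We use Lemmas 6 and 7 twice.

- The diagonal plan for $u_{j+1}$ shows that $\rho_j$ is consistent and does not imply $\neg a_{z_{j+1}}$.
- For $j\ge1$, the query $\rho_j$ implies $\neg a_{z_j}$. Otherwise some extension would have left address $u_j$. Its right address would be some $u_i$ with $i\le j$, so it would contain $a_{z_i'}$.

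Let $\Pi_j$ be the closure of $\rho_j$ under propagation. For $j\ge1$, we obtain $\Pi_j$ from $\Pi_{j-1}$ by adding one literal on $Q$ and propagating. By domain consistency, this round assigns a new variable in $P$. Let $C_j$ be the reason for the first such variable.

Since $\Pi_{j-1}$ is closed, $C_j$ has a second variable that is unassigned in $\Pi_{j-1}$. That variable was assigned earlier in the round, so it lies in $Q$. Of these two variables, let $y_j$ be the one on the side opposite to $C_j$.

All variables of $C_j$ are assigned in $\Pi_j$. Thus $C_j$ contains $y_j$, but no $y_i$ with $i>j$. At least half of the clauses $C_j$ lie on the same side. Together with their $y_j$, they form a unitriangular submatrix of the cut. Its rank is at least $(K-1)/2$. ∎

For basic $\sigma$, this AF has $n=O(kq_\sigma^k)$ arguments, so the bound is $\Omega(n/\log n)$. Simply listing all prime implicates gives a domain-consistent encoding of width at most $n+1$.

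### 5.2 Credulous Reasoning

The queries above are long. In [17], credulous acceptance is decided by adding a single unit clause. Even such queries force exponential width.

**Theorem 10** (Single Assumption LB). *For every large $k$, there is an AF of directed clique-width at most $k$, of size doubly exponential in $k$, with the following property for all six semantics. If unit propagation on an encoding derives all implied literals over the arguments from each consistent query of the form $\{e_a\}$, then the encoding has width $\Omega(3^k/\sqrt k)$.*

*Proof.* Let $U\subseteq\Sigma_{\rm stab}^\ell$ be an antichain of $N=\Omega(3^k/\sqrt k)$ addresses of parity 0. For each $X\subseteq U$, take a left key with address set $X$ and a right key with address set $U\setminus X$. Call their selectors $a_X$ and $a_X'$. Build one layer for stable semantics, and let every guard also attack all $a_X$ and $a_X'$. The proof of Lemma 8 is unaffected.

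Diagonal plans still yield stable extensions. An admissible set containing some $a_X$ must attack all guards, so it contains a plan. This plan is diagonal, since the proof of Lemma 6 uses only admissibility for the digits 0, 3, and 4. As stable extensions exist, $\mathrm{stab}(F)\subseteq\sigma(F)\subseteq\mathrm{adm}(F)$ for all six semantics. Therefore, $a_X$ and $a_Y'$ lie in a common $\sigma$-extension if and only if $X\not\subseteq Y$.

Let the encoding have width $t$. Take a cut from Lemma 2 that is balanced for the $2^N$ arguments $a_X$. The hypercube has edge expansion 1, so the cut separates $a_X$ from $a_Y$ for at least $2^N/3$ pairs $X\subset Y$ with $|Y\setminus X|=1$. These pairs involve at least $2^N/(3N)-N-1$ sets $Y$ with $|Y|\ge2$.

For each such $Y$, choose $X_Y\in\{X,Y\}$ so that $a_{X_Y}$ lies opposite to $a_Y'$. The query $\{a_{X_Y}\}$ is consistent, and its closure $\Pi_Y$ contains $\neg a_Y'$. The *type* of $Y$ records the side of $a_Y'$ and, for each signal, whether $\Pi_Y$ satisfies it, falsifies it, or leaves it open. There are at most $2\cdot3^{3t}$ types.

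Let $Y$ and $Y'$ have the same type, say with $a_Y',a_{Y'}'\in P$. Let $\mu$ be any model in which $a_{X_Y}$ is true. It extends $\Pi_Y$, so it agrees with $\Pi_{Y'}$ on every signal that $\Pi_{Y'}$ decides. We show by induction along the propagation that every literal $\lambda\in\Pi_{Y'}$ on $P$ is true in $\mu$. The assumption of $\Pi_{Y'}$ lies in $Q$, so $\lambda$ has a reason $C$.

- If $C\in P$, its foreign part is a union of falsified signals, so it is false in $\mu$. Its remaining literals other than $\lambda$ are false in $\mu$ by induction.
- If $C\in Q$, then $\lambda$ belongs to a signal contained in $C$. This signal is true in $\mu$, and its other literals are false in $\mu$ by induction.

In both cases $\lambda$ is true in $\mu$. In particular, $a_{Y'}'$ is false in every such model, so $X_Y\subseteq Y'$.

It follows that $|Y\setminus Y'|\le1$, and by symmetry $|Y'\setminus Y|\le1$. At most $(N+1)^2$ sets share a type. Hence $2\cdot3^{3t}(N+1)^2\ge2^N/(3N)-N-1$, which gives $t=\Omega(N)$. ∎

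### 5.3 Clause Learning

One might hope that a few learned clauses repair what propagation misses. To rule this out, we use *fractional models*. These are maps $\xi$ from variables to $[0,1]$ under which the literal values of every clause sum to at least 1, where $\xi(\neg x)=1-\xi(x)$.

**Lemma 11** (Averaging). *Let $(P,Q)$ have an interface of at most $s$ signals, and let $(\mu_u)_{u\in M}$ be models with $|M|=s+2$. There are disjoint nonempty sets $M_P,M_Q\subseteq M$ and a fractional model that is a convex combination of $(\mu_u)_{u\in M_P}$ on $P$ and of $(\mu_u)_{u\in M_Q}$ on $Q$.*

*Proof.* Map each model to its vector of signal values in $\mathbb R^s$. By Radon's theorem, there are probability distributions on two disjoint sets $M_P,M_Q$ that give each signal the same probability of being true. Average the variables of $P$ by the first distribution and those of $Q$ by the second.

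Consider a clause in $P$; the other case is symmetric. The literal values of each of its signals sum to at least the probability of that signal under the second distribution, which equals its probability under the first. So the literal values of the clause sum to at least the probability that it is true under the first distribution. That probability is 1. ∎

**Lemma 12.** *Suppose that $\varphi\wedge\rho$ has $L$ fractional models and that no variable is non-integral in two of them. Then every refutation of $\rho$ contains at least $L$ distinct variables and has at least $\sqrt{2L}$ steps.*

*Proof.* For each step, fix a propagation sequence that reaches a conflict. Let $\xi$ be one of the fractional models, and let $C_j$ be the first learned clause whose literals all have value 0. It exists because the last clause is empty.

In step $j$, all literals of $\neg C_j$ have value 1. If all propagated literals also had value 1, the conflict clause would have only literals of value 0. This is impossible for clauses of $\varphi\wedge\rho$ and for earlier learned clauses. So there is a first propagated literal $\lambda$ with $\xi(\lambda)\ne1$.

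The other literals of its reason have value 0. Hence the reason is not a clause of $\varphi\wedge\rho$, but some $C_i$ with $i<j$. By the choice of $j$, we have $\xi(\lambda)\ne0$. Thus $\lambda$ is non-integral in $\xi$.

Different fractional models therefore yield different variables. They also yield different pairs $(i,j)$, because a clause forces at most one literal per step. With $c$ steps, we get $\binom c2\ge L$. ∎

**Intuition.** Lemma 11 hides an inconsistency inside one layer. We need a single query that hides it in many separate parts of the encoding. The query will demand an odd parity vector, so every plan violates it in some layer. Since the encoding does not know this vector, it cannot tell which layer is at fault.

**Theorem 13** (Clause Learning LB). *For each of the six semantics and every large $k$, there are a threshold $\theta$ and AFs $F_1,F_2,\dots$ of directed clique-width at most $k$, where $F_m$ has $\Theta_k(m)$ arguments, such that the following holds. The threshold is $\Omega(q_\sigma^k/\sqrt k)$ for basic $\sigma$, and $2^{2^{\Omega(k)}}$ otherwise. For every encoding of $\sigma(F_m)$ of width $t\le\theta$ with $m\ge56t$, there is an inconsistent query all of whose refutations contain at least $m/(448t)$ distinct variables and have at least $\sqrt{m/(224t)}$ steps.*

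*Proof.* Take an antichain of $2N$ addresses, with $N$ as large as possible, and set $\theta=\gamma N/10$. Let $H_0$ and $H_1$ be disjoint copies of $H(N)$. Give their edges distinct addresses from the antichain, with parity $\tau$ on $H_\tau$. Let $F_m$ be the resulting framework with $m$ layers.

Fix an encoding $\varphi$ of width $t\le\theta$ and a layout from Lemma 2. Call the models of $\varphi\wedge\rho^*$ *proper*. Pasting two proper models gives a proper model.

On an antichain, descending plans are diagonal. By Lemmas 6 and 7, each proper model therefore *uses* one edge per layer, the parities of these edges have even sum, and every such sequence of edges occurs. Let $Z_i$ be the set of variables $a_z$ in layer $i$. In a proper model, exactly two of them are true: the ends of the edge used.

**Step 1: A bipartition with an interface of $s$ signals splits at most $s+1$ of the sets $Z_i$.** Suppose that it splits $r\ge1$ of them. In each of $r-1$ split layers, pick keys $z,z'$ on opposite sides. Then pick two edges such that each of $z,z'$ lies on exactly one of them. If $zz'$ is an edge, take it and any edge of the other copy. Otherwise take one edge at $z$ and one at $z'$.

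Using the remaining split layer to correct the parity, we obtain proper models for all $2^{r-1}$ combinations of these edges. Suppose that two of them agree on all signals. They use different edges $u,u'$ in one of the $r-1$ layers. Take the side that contains the left selector with address $u$ in this layer from the first model, and the other side from the second. The result is proper and uses $u$. But it has the wrong value at whichever of $a_z,a_{z'}$ lies on the other side, a contradiction. Hence $2^{r-1}\le2^s$.

**Step 2: Regions.** Mark one variable in each $Z_i$, and put $B=28t$. Root the layout so that each node has at most two children. Repeatedly cut off a lowest subtree with at least $B$ marks. Each such piece has fewer than $2B$ marks, and fewer than $B$ marks remain at the end. Since $m\ge2B$, we get $p\ge m/(4B)$ pieces.

At most $p$ edges are cut, so at least half of the pieces have at most three boundary edges. Call these pieces *regions*. There are at least $m/(8B)$ regions, and each has an interface of at most $9t$ signals. For a region $R$, let $I_R$ be the set of layers $i$ with $Z_i\subseteq R$. By Step 1, $|I_R|\ge28t-(9t+1)\ge18t$.

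**Step 3: Rich layers.** For each layer $i$ and each $\tau\in\{0,1\}$, fix a cut of the layout that is balanced for the keys of $H_\tau$ in layer $i$. Fix a matching $M_{i,\tau}$ of $6t+4\le\gamma N$ edges across this cut.

Let $R$ be a region and let $b\in\{0,1\}^m$ have even sum. For each tuple in $\prod_{i\in I_R}M_{i,b_i}$, choose a proper model that uses these edges and has parity vector $b$. At least a $2^{-9t}$ fraction of these models agree on all signals of $R$. Keep only these, and replace their values outside $R$ by those of one fixed model among them. Call the resulting family $\mathcal M(R,b)$.

By pasting, its members are proper models. They agree outside $R$, and they keep their edges in the layers of $I_R$. They still have parity vector $b$, since the keys of $H_{1-b_i}$ in layer $i$ were false in all the models involved.

Call $i\in I_R$ *rich for $b$* if the members of $\mathcal M(R,b)$ use at least $3t+2$ different edges in layer $i$. Each layer that is not rich at least halves the number of possible tuples. So at most $9t$ layers are not rich, and at least half of $I_R$ is rich for $b$.

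**Step 4: Choosing the parities.** Choose $\beta\in\{0,1\}^m$ uniformly among the vectors of odd sum, and let $\beta^i$ be $\beta$ with bit $i$ flipped. Each $\beta^i$ is uniform among the vectors of even sum. By Step 3, every region $R$ thus has a layer $i_R\in I_R$ that is rich for $\beta^{i_R}$ with probability at least $1/2$.

Fix a vector $\beta$ for which this happens in at least half of the regions, and call these regions *good*. Their number is $L\ge m/(16B)=m/(448t)$.

**Step 5: The query.** Let $R$ be good and $i=i_R$. Take $3t+2$ members of $\mathcal M(R,\beta^i)$ that use different edges in layer $i$, and index them by these edges. Apply Lemma 11 to the cut $(P,Q)$ fixed for $M_{i,1-\beta_i}$. We obtain disjoint edge sets $M_P,M_Q$ and a fractional model $\xi_R$ of $\varphi\wedge\rho^*$. Since the chosen models agree outside $R$, the model $\xi_R$ is integral outside $R$.

Extend $\rho^*$ to a query $\rho$ as follows.

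- For each good region, in its layer $i_R$, negate the end in $Q$ of every edge in $M_P$, and the end in $P$ of every edge in $M_Q$.
- In every layer $i$, block all edges of $H_{1-\beta_i}$ not treated by the first rule.

This query forces parity $\beta_i$ in each layer $i$. As $\beta$ has odd sum, $\rho$ is inconsistent.

We check that $\xi_R$ gives value 1 to each new literal. In a layer $i\ne i_R$, the new literals negate variables of $H_{1-\beta_i}$. These are false in all averaged models, which have parity $\beta_i$ there. In layer $i_R$, no averaged model uses a blocked edge. The end in $Q$ of an edge in $M_P$ is averaged over $M_Q$. It has value 0, because $M_P$ and $M_Q$ are disjoint parts of a matching. The ends in $P$ are symmetric.

Thus $\varphi\wedge\rho$ has $L$ fractional models whose non-integral variables lie in disjoint regions. Lemma 12 completes the proof. ∎

Together with Theorem 5, this determines the amount of learning for all widths outside a window around the threshold.

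**Corollary 14.** *Fix a basic semantics $\sigma$, a large $k$, and a width bound $t$. Consider the worst AF with at most $n$ arguments and directed clique-width at most $k$, its best encoding of width at most $t$, and the worst inconsistent query. There are absolute constants $C,\varepsilon>0$ such that, as $n$ grows, the least number of learned literals in a refutation is*

- *$\Theta(n)$ if $Ck\le t\le\varepsilon q_\sigma^k/\sqrt k$, and*
- *zero if $t\ge Cq_\sigma^k$.*

*For the other three semantics, the same holds with the ranges $2^{Ck}\le t\le2^{2^{\varepsilon k}}$ and $t\ge2^{2^{Ck}}$.*

## 6 Conclusion

Linear preservation of clique-width and complete propagation cannot be achieved together. For domain consistency, the direct encoding of a dynamic program has optimal width: up to a constant factor for the basic semantics, and up to a constant in the top exponent for the others. Below the threshold of Theorem 13, extra width does not even improve the linear growth of the number of learned literals.

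Some gaps remain. If propagation only has to detect inconsistency, our bounds for the basic semantics differ by a factor of $\sqrt k$. Below the threshold, the number of learned literals is $\Theta(n)$, but for the number of conflicts we only have the bounds $\Omega(\sqrt n)$ and $O(n)$. We also leave open whether Theorem 13 extends to rank-width or to solvers that introduce new variables. Finally, our results do not cover the QBF encodings that [17] uses for the maximization-based semantics.

## Detailed Proofs

**Proof of Lemma 2.** Given a $t$-expression of the directed incidence graph, use its binary tree and consider a cut with $P=V_b$. Each twin class of $P$ contributes at most three signals: the positive literals of its variables, their negative literals, and the common foreign part of its clauses. A clause in $Q$ contains each of the first two signals entirely or not at all. So these signals form an interface.

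Given a tree decomposition with bags of size at most $t$, attach each vertex as a leaf to a bag that contains it. Then copy bags to make the degree at most three, and prune branches without attached vertices. For each tree edge, all incidence edges across its cut have an end in one common bag. Take as signals the two unit clauses of each variable in this bag and the foreign part of each clause in it.

For a connected piece, consider each boundary edge in turn. Keep its signals on the outer side, and restrict its other signals to the variables of the piece. Together these form the required interface. ∎

**Proof of Lemma 4.** We describe extensions by labelings $\lambda:A\to\{0,1,2\}$ with $S=\lambda^{-1}(2)$. Let $w(a',a)=1$ if $a'$ attacks $a$. For admissible semantics, let $w(a',a)=1/2$ if $a$ attacks $a'$ but not conversely. All other weights are 0. Put
$$\mathrm{in}(a)=\max_{a'\in A}w(a',a)\lambda(a').$$
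The extensions correspond to the labelings in which every pair $(\lambda(a),\mathrm{in}(a))$ lies in
$$\Gamma_{\rm stab}=\{(2,0),(0,2)\},\quad \Gamma_{\rm adm}=\Gamma_{\rm stab}\cup\{(0,0)\},\quad \Gamma_{\rm comp}=\Gamma_{\rm stab}\cup\{(1,1)\}.$$
The first two cases restate the definitions, and the third is Caminada's characterization [7].

For each twin class $K$ of $V_b$, a state at $b$ stores
$$\mathrm{out}(K)=\max_{a\in K}\lambda(a),\qquad \mathrm{in}(K)=\max_{a'\notin V_b}w(a',K)\lambda(a').$$
The weight $w(a',K)$ is well defined because $K$ is a twin class. In a valid labeling, $\mathrm{out}(K)+\mathrm{in}(K)\le2$. This leaves three pairs for stab, four for adm, and six for comp.

Every class $K$ of a child lies in a class $K'$ of its parent. Transitions require that $\mathrm{out}(K')$ is the maximum of $\mathrm{out}(K)$ over all such $K\subseteq K'$, and that
$$\mathrm{in}(K)=\max\Big(\mathrm{in}(K'),\ \max_{J}\,w(J,K)\,\mathrm{out}(J)\Big),$$
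where $J$ ranges over the classes of the sibling. At the root we require $\mathrm{in}=0$. At a leaf $a$ we require $(\mathrm{out},\max(\mathrm{in},w(a,a)\,\mathrm{out}))\in\Gamma_\sigma$, and the literal is positive exactly if $\mathrm{out}=2$. In any run, the out-values are correct by bottom-up induction, and then the in-values are correct by top-down induction. So runs correspond to valid labelings.

For comp, we store the pair $(0,1)$ as $(0,0)$, also in the results of the displayed rule. This is harmless. All arguments of such a class have label 0, and for them it only matters whether the in-value is 2. Five pairs remain.

For the other semantics, start from the automaton for adm. For stage semantics, also allow $(0,1)$ at the leaves; this gives an automaton for conflict-free sets. In both automata, the transition at a leaf reveals whether its argument lies in $S$ and whether it lies in $S^+$. The product of two copies, with one more bit for strictness, accepts the pairs $(S,T)$ with $T\supsetneq S$, or with $T^+\supsetneq S^+$. It has $2^{O(k)}$ states. Project $T$ away, determinize by the subset construction, complement, and intersect with the automaton for $S$. The result has $2^{2^{O(k)}}$ states. ∎

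**Proof of Lemma 8.** List $g$ first, if it exists, and then the layers in order. Begin each layer with its guards and the selectors $p_{\alpha\alpha'}$. In Section 4.2, continue with its literal arguments, $\mathit{sat}$, $\mathit{bad}$, and $\mathit{alt}$. Then list the left keys, followed by the right keys. For a key $z$, list $a_z$ and then each $x_{z,u}$, directly followed by its marker and the arguments it owns.

In any prefix, treat the following as singletons: $g$, the initial arguments of the current layer, the selectors $p_{\alpha\alpha'}$ of the previous layer, the latest $a_z$, and the latest $x_{z,u}$. These are $O(1)$ arguments in Section 4.1 and $2\ell+O(1)$ in Section 4.2.

The remaining arguments fall into the following sets, each of which lies within one twin class:

- the earlier selectors $a_z$ of the current side and layer;
- the earlier selectors $x_{z,u}$ of the current side and layer;
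- the owned arguments of the current side and layer that are not ports;
- in Section 4.1, for each $j\le\ell$, the $j$-ports of the current layer;
- the arguments with no neighbor outside the prefix.

So every prefix has at most $\ell+O(1)$, respectively $2\ell+O(1)$, twin classes. ∎
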